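# A New Time Scaling Exponent for Shared-Readout Linear Attention under Perturbed Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Wang and Zhu (2025) found that linear self-attention, trained on equally strong tasks with frequencies proportional to $s^{-\alpha}$, has loss $t^{-(\alpha-1)/\alpha}$ at time $t$. Their model gives each task its own value vector. This paper determines how much the exponent improves with the usual shared value vector. We fix the context length, mask the query token, and run population gradient descent from an explicit initialization, with a small constant step size and summable noise. With high probability, the time-averaged loss has exact order $t^{-\chi}$, where
$$\chi=\frac{\alpha-1}{\alpha}\Big(1+\frac1{2\alpha}\Big).$$
We prove this for all large $t$ when $\alpha\ge5$. For $1<\alpha<5$ we prove it on a window that spans arbitrarily many decades as the step size decreases. The exponent lies strictly between the original one and the known gradient-flow exponent of two-layer linear networks, and its value is set by the edge of stability. For every $\alpha>1$, we also show that no method with bounded sharpness and sufficient decrease has a larger exponent on this model.

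## 1 Introduction

The loss of large models falls as a power of training time (Kaplan et al., 2020). One explanation is that the data consist of many tasks with power-law frequencies, which are learned in order of frequency (Hutter, 2021; Michaud et al., 2023; Nam et al., 2024). Lyu et al. (2025) brought this explanation to attention through their multitask sparse feature regression (MSFR) problem. At fixed context length and task strength they obtained the exponent $\chi_0=(\alpha-1)/\alpha$, as for several other architectures, and concluded that the architecture has little effect on it.

Their solution relies on one modification. The prediction for task $s$ is read from row $s$ of the output, which decouples the tasks. Standard linear attention reads every prediction from the same row (Zhang et al., 2024). A weight shared by all tasks can then grow and speed up the rare ones.

Under gradient flow, such growth raises the exponent of two-layer linear models from $\chi_0$ to $2\chi_0/(1+\chi_0)$. Bordelon et al. (2025) derived this by mean-field methods, and Watanabe et al. (2026) proved it and extended it to any depth. The speedup comes with unbounded curvature, however, and a fixed step size $\eta$ is unstable at curvature above $2/\eta$ (Cohen et al., 2021). For a related speedup from gradient normalization, Lavie et al. (2026) find a return to the ordinary exponent at this threshold.

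*Does weight sharing improve the exponent at a fixed step size? If it does, by how much?* We show that a definite part of the improvement survives, because frequent tasks learn to cancel the shared weight while rare tasks continue to use it. Further related works are discussed in Appendix A.

**Our Contributions.**

1. We prove *matching upper and lower bounds* with exponent $\chi$ for slightly perturbed gradient descent with a small constant step (Theorem 3.1). They hold for all large times if $\alpha\ge5$, and on a polynomially long window otherwise. Stability of the iterates is part of the conclusion. We know of no earlier proof that the edge of stability selects an exponent between the kernel and gradient-flow values.

2. We prove *two barriers at bounded sharpness*, for every $\alpha>1$ (Proposition 4.1). No method with sufficient decrease beats $\chi$. If the task-specific value weights are frozen at zero, gradient descent cannot beat $\chi_0$.

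## 2 Setup of Framework

**Notations.** We write $\lambda_s=s^{-\alpha}$ with $\alpha>1$, and $\zeta=\sum_{s\ge1}\lambda_s$. Vector norms are $|\cdot|$, operator norms are $\|\cdot\|$, and $x_+=\max(x,0)$. The *sharpness* is the largest Hessian eigenvalue $\lambda_{\max}$.

### 2.1 MSFR with a Shared Readout

We use MSFR with infinitely many tasks, unit task strengths and context length $\psi$. Task $s$ has probability $\lambda_s/\zeta$. Its context tokens are $z_i=\pm(e_s+e_y)$, where $e_y$ is the label direction. Its query is $\hat z=\pm e_s$, and the target is the sign of the query.

With one value vector $\mathbf v$ and a merged key–query matrix $\mathbf W$, the prediction is
$$\mathbf v^{\top}\Big(\sum_{i=1}^{\psi}z_iz_i^{\top}\Big)\mathbf W\hat z=\pm f_s,\qquad f_s=\psi(\mathbf v_s+\mathbf v_y)(\mathbf W_{ss}+\mathbf W_{ys}).$$
The query does not attend to itself, as in Ahn et al. (2023). This mask keeps exactly the leading term in $1/\psi$, from which Lyu et al. derive their scaling laws. The test loss is $L=\frac1{2\zeta}\sum_s\lambda_s(f_s-1)^2$.

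### 2.2 Training Dynamics

For step size $\eta$, put $h=\sqrt2\psi\eta/\zeta$ and $\varkappa^2=\sqrt2\psi h$. Define
$$u=\varkappa\mathbf v_y,\quad v_s=\varkappa\mathbf v_s,\quad b_s=\varkappa(\mathbf W_{ss}+\mathbf W_{ys})/\sqrt2,\quad a_s=u+v_s,\quad r_s=a_sb_s-h.$$
The remaining directions receive no gradient, and we keep them at zero. In the variables $\theta=(u,v,b)\in\mathbb R\times\ell^2\times\ell^2$, gradient descent on $L$ becomes unit-step gradient descent on
$$F(\theta)=\tfrac12\sum_s\lambda_sr_s^2=\zeta h^2L.$$
With $H=\nabla^2F$, the stability threshold is $\lambda_{\max}(H)=2$. We study
$$\theta_{t+1}=\theta_t-\nabla F(\theta_t)+\xi_t,\qquad\theta_0=(\sqrt h,0,0).\tag{1}$$
In the original weights this initialization does not depend on $\eta$.

The noise has size $\sigma_t=(h/(t+1))^{\nu}$, for any fixed $\nu\ge4$. All its coordinates are independent. The $u$ coordinate of $\xi_t$ is uniform on $[-\sigma_t,\sigma_t]$, and the $v_s$ and $b_s$ coordinates are uniform on $[-\lambda_s\sigma_t,\lambda_s\sigma_t]$. The noise serves only to keep the iterates from lingering at unstable points.

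## 3 The Time Law at a Constant Step Size

### 3.1 Two Identities of the Dynamics

Since $\partial_uF=\sum_s\partial_{v_s}F$, the iteration (1) satisfies
$$u-\sum_sv_s=\sqrt h+O(h^4)\quad\text{at all times.}\tag{2}$$
Next fix a task and drop its index. Put $q=\lambda a^2$ and $\Delta=-\lambda ar$. A noiseless step adds $\Delta$ to $b$ and $-\lambda br$ to $v$. Expanding the cube shows that it changes $hv-b^3/3$ by exactly
$$\lambda r^2\big[(1-q)b-q\Delta/3\big].\tag{3}$$
This holds however $u$ oscillates.

These identities suggest the exponent, by the following heuristic count. Suppose $k$ tasks have been learned. Stability requires $\lambda_sa_s^2\lesssim1$, so about $m=u^{2/\alpha}$ frequent tasks need $v_s\approx-u$. The other learned tasks have $b_s\approx h/u$, and (3) suggests $v_s\approx h^2/u^3$. Then (2) gives $mu\approx kh^2/u^3$. Task $k$ is learned when $tu^2\lambda_k\approx1$. Together these give $u\propto t^{1/(4\alpha)}$ and $L\approx k^{1-\alpha}\propto t^{-\chi}$.

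### 3.2 Matching Upper and Lower Bounds

**Procedure sketch.** The loss itself need not decrease, so we measure progress by a penalized minimum of the loss over the stable points. We first show that gradient descent reduces this potential whenever a good stable point is nearby. We then use (2) and (3) to show that $u$ is large, which supplies such a point. Summing the progress bounds both the elapsed time and the parameter norm. Finally, a stable point of that norm cannot have a much smaller loss. Appendices B–D carry this out and give our main result.

**Theorem 3.1** (Time law). *Fix $\alpha>1$ and $\nu\ge4$. There are $h_0,c,C>0$ such that the following holds for every $0<h\le h_0$. Put $t_*=h^{-2\alpha}$ and*
$$\mathcal T=[t_*,\infty)\ \text{ if }\alpha\ge5,\qquad\mathcal T=\big[t_*,\,t_*^{\,1+(\alpha-1)/8}\big]\ \text{ if }1<\alpha<5.$$
*With probability at least $1-h$, the iterates (1) satisfy, for all integers $t\in\mathcal T$,*
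$$c\,h^{-\chi_0}t^{-\chi}\le\min_{j\le t}L(\theta_j)\le\frac1t\sum_{j<t}L(\theta_j)\le C\,h^{-\chi_0}t^{-\chi},$$
$$c\,t^{1/(4\alpha)}\le u_t/u_0\le C\,t^{1/(4\alpha)},\qquad\lambda_{\max}(H(\theta_t))\le2+\sqrt h.$$
*If $\alpha\ge5$, then on the same event $L(\theta_t)\to0$ and $\limsup_t\lambda_{\max}(H(\theta_t))=2$.*

**Remark.** The rate equals $(h\,t^{1+1/(2\alpha)})^{-\chi_0}$. It is the law of Lyu et al. with $t$ replaced by $t^{1+1/(2\alpha)}$. For $\alpha<5$ we have not proved that the law continues past the window. The restriction enters only through the smallness condition (8).

## 4 How Far the Time Law Can Be Improved

Table 1 compares Theorem 3.1 with the earlier laws.

*Table 1: Time exponents.*

| Model and training | Exponent | $\alpha=2$ | $\alpha=5$ |
|---|---|---|---|
| Separate readouts, gradient flow (Lyu et al.) | $\chi_0$ | $1/2$ | $4/5$ |
| Shared readout, iteration (1), $t\in\mathcal T$ | $\chi_0\,(1+\frac1{2\alpha})$ | $5/8$ | $22/25$ |
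| Two-layer linear network, gradient flow (Bordelon et al.; Watanabe et al.) | $\chi_0/(1-\frac1{2\alpha})$ | $2/3$ | $8/9$ |

The next result, proved in Appendix E, limits what can be gained without unbounded curvature.

**Proposition 4.1.** *Let $\alpha>1$ and $0<h\le1$, and let $(\theta_t)$ be a sequence with $\sup_t\lambda_{\max}(H(\theta_t))<\infty$.*

*(a) If it has sufficient decrease, meaning $F(\theta_t)-F(\theta_{t+1})\ge c|\theta_{t+1}-\theta_t|^2$ for some $c>0$ and all $t$, then $\limsup_tt^{\chi}L(\theta_t)>0$.*

*(b) If it follows (1), with or without noise, but with $v$ frozen at $0$, then $\liminf_tt^{\chi_0}L(\theta_t)>0$.*

**The gradient-flow exponent is out of reach for stable descent.** Part (a) allows any initialization in $\mathbb R\times\ell^2\times\ell^2$. It covers gradient descent with Armijo line search and proximal-point methods, provided the step sizes and the sharpness stay bounded.

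**The weights that are usually removed provide the gain.** Analyses of linear attention commonly set $v=0$, and Lyu et al. (Appendix A) expect an optimal in-context learner to do so. By part (b), these weights are necessary for gradient descent to improve on $\chi_0$ at bounded sharpness.

**The gain costs in-context adaptation.** Multiply the context labels of task 1 by $1+\epsilon$ at test time, for a fixed $\epsilon>0$. The prediction becomes $\pm(1+\epsilon/2)(a_1+\epsilon u)b_1/h$. For $\alpha\ge5$, Theorem 3.1 gives $a_1b_1\to h$ with $a_1$ bounded. This prediction therefore diverges like $t^{1/(4\alpha)}$ while the test loss tends to zero.

## 5 Conclusion

For masked linear attention on MSFR, a shared readout improves the time exponent of perturbed constant-step gradient descent by the factor $1+1/(2\alpha)$ over the law of Lyu et al., throughout the time range of Theorem 3.1. Stable methods with sufficient decrease cannot gain more. It remains open to treat all times for $\alpha<5$, and to decide whether the noise can be removed.

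# Appendix

- Appendix A discusses related works and the techniques we borrow.
- Appendix B describes the stable points.
- Appendix C analyzes gradient descent near a stable point.
- Appendix D proves Theorem 3.1.
- Appendix E proves Proposition 4.1.

Unless stated otherwise, positive constants $c,C$ depend only on $\alpha$ and $\nu$. We will fix a large constant $A$ and then take $h$ small. The symbol $o(\cdot)$ refers to $h\to0$ with $A$ fixed, uniformly in all other variables.

## A Additional Related Works

Damian et al. (2023) identified the cubic feedback that stabilizes gradient descent, and related it to descent under a sharpness constraint. Cohen et al. (2025) developed this into the central flow, for which Berthier (2026) gives a formal derivation. MacDonald and Vidal (2026) and Gan (2026) give rigorous analyses of convergence at large step sizes. Our loss has no minimizer, so we need estimates that remain valid as the weights grow without bound.

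Our potential follows the constrained picture of these works. We use the midpoint and half-difference variables of Regis and Chewi (2026), and Lemma C.1 adapts the coupling argument of Jin et al. (2017). The summation in Appendix D.3 is a Łojasiewicz-type length argument, as in Attouch and Bolte (2009). Deducing slow training from slow norm growth follows Wojtowytsch and E (2020).

## B Geometry of Stable Points

### B.1 Basic Estimates

The residual $\mathbf r=(\sqrt{\lambda_s}r_s)_s$ is quadratic in $\theta$:
$$\mathbf r(\theta+d)=\mathbf r(\theta)+J(\theta)d+\mathbf q(d),\qquad\mathbf q(d)_s=\sqrt{\lambda_s}(d_u+d_{v_s})d_{b_s}.$$
Here $J$ is linear in $\theta$ and $|\mathbf q(d)|\le|d|^2$. Put $S=\|J\|^2$, and call $\mathcal S=\{S\le2\}$ the set of *stable points*. We have $JJ^*=\mathrm{diag}(\lambda_s(a_s^2+b_s^2))+\beta\beta^\top$ with $\beta_s=\sqrt{\lambda_s}b_s$, so
$$\max\Big\{\sup_s\lambda_s(a_s^2+b_s^2),\,|\beta|^2\Big\}\le S\le\sup_s\lambda_s(a_s^2+b_s^2)+|\beta|^2.\tag{4}$$
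Also $\|H-J^*J\|\le C\sqrt F$. All derivatives of the quartic $F$ are bounded by $C$ within distance 1 of $\{S\le3,\ F\le1\}$.

Let $\mu(\theta)=\inf_s(a_s^2+b_s^2)^{1/2}$, a Lipschitz function. We have $|\nabla F|\ge\mu\,|(\lambda_sr_s)_s|$ and $|\mathbf r\cdot\mathbf q(d)|\le|(\lambda_sr_s)_s|\,|d|^2$. Hence
$$F(z)-F(y)-\nabla F(y)\cdot(z-y)=\tfrac12|\mathbf r(z)-\mathbf r(y)|^2+\mathbf r(y)\cdot\mathbf q(z-y)\ge-\frac{|\nabla F(y)|}{\mu(y)}|z-y|^2.\tag{5}$$

For real $k\ge1$, which stands for the number of learned tasks, define
$$n=h^2k,\quad m=\max\{1,n^{1/(1+2\alpha)}\},\quad U=(n/m)^{1/4},\quad R=(nm)^{1/4},\quad\Phi=\tfrac12\zeta h^2k^{1-\alpha}.$$
The quantities $U$, $R$ and $\Phi$ will be the scales of $u$, $|\theta|$ and $F$. They satisfy
$$\sqrt h\le U=\min\{R,R^{\alpha/(1+\alpha)}\},\quad R^2=mU^2\le hk,\quad UR=h\sqrt k,\quad R^2/\Phi\asymp k^\alpha/U^2.\tag{6}$$

### B.2 The Norm Cost of Stability

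**Lemma B.1.** *Let $S(\theta)\le S_0$, and allow constants to depend on $S_0$.*

*(a) $|u|\le\min\{|\theta|,C|\theta|^{\alpha/(1+\alpha)}\}$.*

*(b) If $k\ge C$ and $F(\theta)\le2\Phi$, then $a_sb_s\ge h/2$ on a set $\mathcal I\subset[ck,k]$ of at least $ck$ tasks, and $|\theta|\ge cR$.*

*Proof.* (a) This is immediate if $u^2\le4S_0$. Otherwise (4) gives $|a_s|\le|u|/2$, and so $|v_s|\ge|u|/2$, for all $s\le(u^2/4S_0)^{1/\alpha}$. Thus $|\theta|^2\ge c|u|^{2+2/\alpha}$.

(b) At most $8Fj^\alpha/h^2$ of the first $j$ tasks have $|r_s|>h/2$. For $j=\lfloor c_1k\rfloor$ with $c_1$ small, this is at most $j/4$. Take $\mathcal I$ to be the other tasks in $(j/2,j]$. Then
$$chk\le\sum_{s\in\mathcal I}a_sb_s\le\sqrt k\,|u||\theta|+|\theta|^2.$$
If $|\theta|=\epsilon R$ with $\epsilon\le1$, then (a) and (6) bound the right side by $C\epsilon hk$. So $\epsilon\ge c$. ∎

### B.3 Lowering the Sharpness at Fixed Loss

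**Lemma B.2.** *Let $h$ be small, $S(\theta)\le3$, $F(\theta)\le h$ and $0\le\delta\le1/8$. There is $\theta'$ with $F(\theta')=F(\theta)$, $S(\theta')\le2-\delta$ and $|\theta'-\theta|\le C|\theta|\,(S(\theta)-2+\delta)_+$.*

*Proof.* For $\tau\in[0,1]$, keep $u$ fixed and replace $(a_s,b_s)$ by $(\kappa_sa_s,b_s/\kappa_s)$, where

- $\kappa_s=1+\tau$ if $|b_s|>|a_s|$;
- $\kappa_s=1-\tau/2$ if $|a_s|\ge|b_s|$ and $\lambda_sa_s^2>1/2$;
- $\kappa_s=1$ otherwise.

Call the result $\theta^\tau$. Its residuals are those of $\theta$. We have $\sum_s\lambda_s\min(a_s^2,b_s^2)\le\sum_s\lambda_s|a_sb_s|=o(1)$. So at $\tau=1$ both terms on the right of (4) are at most $3/4+o(1)$, and $S(\theta^1)\le7/4$. Moreover
$$S(\theta^\tau)=\sup_{x\ge0,\,|x|=1}\Big\{\sum_sx_s^2\lambda_s\big(\kappa_s^2a_s^2+b_s^2/\kappa_s^2\big)+\Big(\sum_sx_s\sqrt{\lambda_s}|b_s|/\kappa_s\Big)^2\Big\}$$
is convex in $\tau$. Hence $S(\theta^\tau)\le2-\delta$ for some $\tau\le8(S(\theta)-2+\delta)_+$.

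It remains to show $|\theta^\tau-\theta|\le C\tau|\theta|$. For this it suffices that $\sum a_s^2\le C|\theta|^2$ over the second class. The tasks with $|v_s|\ge|u|$ contribute at most $4|v|^2$. The others have $|a_s|\le2|u|$ and $\lambda_su^2>1/8$. They contribute at most $C|u|^{2+2/\alpha}\le C|\theta|^2$, by Lemma B.1(a). ∎

## C Gradient Descent near a Stable Point

### C.1 Escape from Sharp Points

Put $\gamma_t=\lambda_{\max}(H(\theta_t))-2$ and $\Gamma_t=C_*\log((t+2)/h)$, where $C_*$ is a large constant.

**Lemma C.1.** *With probability at least $1-h$, the following holds for every $t$. If $S(\theta_t)\le3$, $F(\theta_t)\le h$, $|\theta_t|\le t+1$ and $\gamma_t\ge\sigma_t$, then for every integer $\ell\ge\Gamma_t/\gamma_t$,*
$$\max_{j\le\ell}|\theta_{t+j}-\theta_t|>c/\ell.$$

*Proof.* Condition on $\theta_t$. It suffices to treat $\ell=\lceil\Gamma_t/\gamma_t\rceil$. The rows of $H=H(\theta_t)$ indexed by $v_s$ and $b_s$ have norm at most $C\lambda_s(t+2)^2$. So $H$ is compact, and $\varrho=\|I-H\|\ge1+\gamma_t$ is attained at a unit eigenvector $w$.

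The corresponding eigenvalue of $H$ has modulus at least $\sigma_t$. By the row bound, there is $M\le((t+2)/h)^C$ such that the restriction $d$ of $w$ to $u$ and the first $M$ tasks satisfies $d\cdot w\ge1/2$.

Consider two runs whose noises agree, except that their values of $\xi_t$ differ by $\omega d$. Suppose both stay within $c/\ell$ of $\theta_t$ for $\ell$ steps. After the first step, each step multiplies their difference by an operator within $Cc/\ell$ of $I-H$. For small $c$, their final distance is therefore at least
$$|\omega|\varrho^{\ell-1}\big(\tfrac12-(e^{Cc}-1)\big)\ge|\omega|\varrho^{\ell-1}/4.$$
This distance is at most 2, and $\gamma_t\le2$. It follows that $|\omega|\le24e^{-\Gamma_t/2}$.

Now fix all noise except these $2M+1$ coordinates of $\xi_t$. They are uniform on a box with sides at least $\lambda_M\sigma_t$. The failure set meets each line parallel to $d$ in length at most $24e^{-\Gamma_t/2}$. Its probability is thus at most $24e^{-\Gamma_t/2}(2M+1)/(\lambda_M\sigma_t)$, which is below $h/(t+2)^2$ for large $C_*$. Sum over $t$. ∎

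From here on we work on this event.

### C.2 The Potential

The *levels* are the values $k=2^{i/(\alpha-1)}$, $i=0,1,\dots$, so $\Phi$ halves from one level to the next. At level $k$ put
$$P=1+2AR,\qquad\Gamma=\log^2(k/h),\qquad Q=(\Gamma P)^5,$$
$$W(\theta)=\inf_{z\in\mathcal S}\Big\{F(z)+\frac{|\theta-z|^3}{Q}\Big\}.\tag{7}$$
Passing to the next level increases $Q$, so it cannot increase $W$.

A level is *admissible* if $\alpha\ge5$ or $n\le h^{-2(\alpha-1)/5}$. Uniformly over admissible levels,
$$(\Gamma P)^{14}\Phi=o(h^{3/2}),\qquad R^2\Phi=o(h^2).\tag{8}$$
To check this, first let $n\le1$. Then $P\le1+2A$, $\Gamma\le9\log^2(1/h)$ and $R^2k^{1-\alpha}\le\max\{h,h^{2\alpha-2}\}$, which give (8).

If $n\ge1$, then $k\ge h^{-2}$, and it suffices to show $R^{14}\le k^{21(\alpha-1)/22}$. Here $R^{14}=n^{7(1+\alpha)/(1+2\alpha)}$. For $\alpha\ge5$ this is at most $k^{42/11}$. For $\alpha<5$ it is at most $n^{14/3}\le k^{14(\alpha-1)/15}$. Both bounds suffice.

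### C.3 Descent of the Potential

**Lemma C.2.** *At an admissible level, let $t_0\le A^2R^2/\Phi$, $|\theta_{t_0}|\le t_0+1$ and $\sum_{t\ge t_0}\sigma_t\le\Phi$. Suppose $z\in\mathcal S$ and $\rho>0$ satisfy*
$$|z|\le P,\qquad\mu(z)\ge\frac{\sqrt h}{A},\qquad|\theta_{t_0}-z|\le\rho,\qquad\rho^2\ge\frac{Q\Phi}{64P},$$
$$F(z)+\frac{\rho^3}{2Q}\le W(\theta_{t_0})\le\Phi.$$
*For small $h$ there is $t_1\in(t_0,\,t_0+CQ/\rho]$ such that*
$$W(\theta_{t_1})\le W(\theta_{t_0})-\frac{\rho^3}{4Q},\qquad\max_{t_0\le t\le t_1}|\theta_t-z|\le C\rho,$$
$$\sum_{t_0\le t<t_1}F(\theta_t)\le C\big((t_1-t_0)\Phi+P\rho\big).$$
*The constant $C$ does not depend on $A$.*

*Proof.* Count time from $t_0$, and put $\delta=\rho/P$. The hypotheses give $\rho^3\le2Q\Phi$. With (8) and the lower bound on $\rho$, we get
$$\rho^2QP\Gamma=o(h),\qquad\sqrt\Phi=o(\delta).\tag{9}$$
Lemma B.2 gives $z_*$ with $F(z_*)=F(z)$, $|z_*-z|\le C\rho$ and $S(z_*)\le2-2\delta$. By (9),
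$$B:=2I-H(z_*)\succeq\delta I.$$

We argue by induction on $T\ge0$, with constants $C_0,C_1$ fixed below. Assume that $T\le1+8C_0Q/\rho$ and that
$$|\theta_t-z_*|\le C_1\rho,\qquad W(\theta_t)>F(z)+\frac{\rho^3}{4Q}\qquad\text{for }0\le t\le T.\tag{10}$$
This holds for $T=0$. One more gradient step gives $|\theta_{T+1}-z_*|=O(\rho)$. In this proof $O(\cdot)$ may depend on $C_1$ and $A$, while $C$ may not.

**Step I: two one-step inequalities.** Define
$$y_t=\frac{\theta_t+\theta_{t+1}}2,\qquad x_t=\frac{\theta_t-\theta_{t+1}}2,\qquad g_t=x_t+x_{t+1}=y_t-y_{t+1},$$
$$e_t=y_t-z_*,\quad\phi_t=F(y_t)-F(z),\quad E_t=|e_t|^2+\tfrac12|x_t|^2,\quad N_t=\phi_t+\tfrac12x_t^\top Bx_t.$$
Fix $t<T$ and drop the index. We have $2x=\nabla F(y+x)-\xi_t$ and $2x_{t+1}=\nabla F(y-x)-\xi_{t+1}$. Adding and subtracting gives
$$g=\nabla F(y)+\tfrac12\nabla^3F(y)[x,x]+O(\sigma),\tag{11}$$
$$g=(2I-H(y))x+O(|x|^3+\sigma).\tag{12}$$
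Also $2I-H(y)=B-\nabla^3F(y)[e]+O(\rho^2)$. Therefore
$$|e_{t+1}|^2-|e|^2=|g|^2-2e\cdot\nabla F(y)-\nabla^3F(y)[e,x,x]+O(\sigma),$$
$$\tfrac12\big(|x_{t+1}|^2-|x|^2\big)=\tfrac12|g|^2-x^\top Bx+\nabla^3F(y)[e,x,x]+O(\rho^2|x|^2+\sigma).$$
The cubic terms cancel in the sum. Apply (5), using $\mu(y)\ge\sqrt h/(2A)$ and bounding $|\nabla F(y)|$ by (11). This yields
$$E_{t+1}-E_t\le-2N_t+\tfrac32|g|^2+O\big(\rho^2h^{-1/2}(|g|+|x|^2)+\sigma\big).\tag{13}$$

Next, Taylor expansion with (11) and (12) gives
$$\phi_{t+1}-\phi_t=-\tfrac12g^\top Bg+O\big(|g|(|x|^2+\rho|g|+\sigma)\big),$$
$$\tfrac12\big(x_{t+1}^\top Bx_{t+1}-x^\top Bx\big)=\tfrac12g^\top Bg-|g|^2+O\big(|g|(\rho|x|+\sigma)\big).$$
Hence
$$N_{t+1}-N_t\le-\tfrac12|g|^2+O(\rho^2|x|^2+\sigma^2).\tag{14}$$

**Step II: a Lyapunov function.** Let $T_0=\lfloor c_0/(P\rho)\rfloor$, with $c_0$ small in terms of the constant in (14). Put
$$w_t=4+\min(t,T_0),\qquad\mathcal L_t=E_t+w_tN_t,\qquad\pi_t=2-(w_{t+1}-w_t)\in\{1,2\}.$$
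Add (13) to $w_{t+1}$ times (14). The main terms are at most $-\pi_t\phi_t-\frac\delta2|x|^2-\frac18w_t|g|^2$.

The errors proportional to $|x|^2$ total at most $\frac\delta4|x|^2$. This is because $w_{t+1}\rho^2\le(c_0+o(1))\delta$ and $\rho^2h^{-1/2}=o(\delta)$. The error linear in $|g|$ is at most $\frac1{16}w_t|g|^2+O(\rho^4/(hw_t))$. Since
$$\sum_{t<T}1/w_t\le\log(T_0+4)+T/T_0=O(QP),$$
the last terms sum to $o(\rho^2)$ by (9). The noise terms sum to $O(\Phi)=o(\rho^2)$. We obtain
$$\mathcal L_T+\frac{\mathcal D}{16}+\sum_{t<T}\pi_t\phi_t\le\mathcal L_0+o(\rho^2),\qquad\mathcal D:=\sum_{t<T}\big(\delta|x_t|^2+w_t|g_t|^2\big).\tag{15}$$
Here $\mathcal L_0\le C\rho^2$, since $\theta_0$ and $\theta_1$ are within $C\rho$ of $z_*$.

**Step III: a lower bound on $\phi_t$.** For $t\le T$ let $\omega_t=\max\{|x_t|,\gamma_t\}$, which is $O(\rho)$. Suppose $\phi_t\le\rho^3/Q$. Then $F(y_t)\le3\Phi$, so $S(y_t)\le2+O(\omega_t)+o(\delta)$. By Lemma B.2, a stable point of loss $F(y_t)$ lies within $O(P\omega_t)+o(\rho)$ of $\theta_t$. Now (10) gives
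$$\phi_t\ge\big(\rho^3/4-O(P^3\omega_t^3)-o(\rho^3)\big)/Q.$$
So there are constants $c_2,C_2$, depending on $C_1$, such that in all cases
$$\phi_t+\epsilon_t\ge\frac{\rho^3}{8Q},\qquad\epsilon_t:=\frac{C_2P^3}{Q}\,\omega_t^3\,\mathbf 1\{\omega_t>c_2\delta\}.\tag{16}$$
In particular $w_TN_T\ge-w_T\epsilon_T=-o(\rho^2)$.

**Step IV: sharp times are rare.** Let $c_2\delta\le\vartheta=O(\rho)$ and $\ell=\lceil\Gamma/\vartheta\rceil$. Take $t\in[T_0,T-\ell]$ with $\omega_t>\vartheta$. Either $|x_t|>1/\ell$, or $\gamma_t>\vartheta$.

In the second case Lemma C.1 applies. Indeed $\vartheta\ge\Phi\ge\sigma_t$, all steps have length $o(1)$, and the absolute time is at most $(k/h)^C$, so $\Gamma_t\le\Gamma$. Since $\big||x_{i+1}|-|x_i|\big|\le|g_i|$, the lemma gives
$$c/\ell\le2|x_t|+2\sum_{i=t}^{t+\ell-1}|g_i|.$$
In both cases $1\le C\ell^2|x_t|^2+C\ell^3\sum_{i=t}^{t+\ell-1}|g_i|^2$. Summing over $t$,
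$$\#\{t<T:\omega_t>\vartheta\}\le T_0+\ell+C\mathcal D\Big(\frac{\ell^2}\delta+\frac{\ell^4}{T_0}\Big)=O\Big(\frac\Gamma\vartheta+\frac{\Gamma^4P\rho\,\mathcal D}{\vartheta^4}\Big).$$
Multiply by $\vartheta^3$ and sum over dyadic $\vartheta$. Since $Q=(\Gamma P)^5$,
$$\sum_{t<T}\epsilon_t=\frac{P^3}Q\,O\big(\Gamma\rho^2+\Gamma^4P^2\mathcal D\big)=o(\rho^2+\mathcal D).$$

**Step V: closing the induction.** Substituting into (15) gives
$$E_T+\frac{\mathcal D}{32}+\sum_{t<T}(\phi_t+\epsilon_t)\le C_0\rho^2,\tag{17}$$
with $C_0$ independent of $C_1$ and $A$. By (16), $T\le8C_0Q/\rho$. Also $|\theta_{T+1}-z_*|\le\sqrt{3E_T}\le C_1\rho$, once we choose $C_1\ge\sqrt{3C_0}$.

So the induction can stop only because $W(\theta_{T+1})\le F(z)+\rho^3/(4Q)$, and it must stop within $CQ/\rho$ steps. This defines $t_1$. The bound on the summed loss follows from (17), the inequality $F(\theta_t)\le2F(y_t)+C|x_t|^2$, and $F(\theta_T)\le C\rho^2$. ∎

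## D Derivation of the Time Law

We choose, in this order, a small $\varepsilon$, a large $\kappa$, a large $A$ and a small $h_0$. A time $t$ is *good* at an admissible level if $W(\theta_t)\le\Phi$, $t\le A^2R^2/\Phi$, and the history up to $t$ satisfies
$$|\theta_j|\le AR,\quad S(\theta_j)\le3,\quad F(\theta_j)\le h,\quad u_j\ge\frac{\sqrt h}A,\quad|\theta_j-\theta_{j-1}|\le\frac{\sqrt h}{A^2}.\tag{18}$$
Note that (18) implies $|\theta_j|\le j+1$.

### D.1 The Size of the Shared Weight

At a good time $t$, put $\bar u=\max_{j\le t}u_j$. Call task $s$ *rare* if $\lambda_s\bar u^2<1/8$, and *frequent* otherwise. By Lemma B.1(a), at most $C(AR)^{2/(1+\alpha)}\le CAm$ tasks are frequent. Every task $s\ge ck$ is rare, because $\lambda_sA^2R^2=o(1)$ by (6).

**Lemma D.1.** *Let $t$ be good. For every $j\le t$,*
$$v_s(j)+\lambda_sh\ge\frac{b_s(j)_+^3}{3h}\ \text{ if $s$ is rare},\qquad b_s(j)^2\le\lambda_sh^2(j+1)\ \text{ if }s\ge ck.$$

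*Proof.* Drop the index $s$. For the second claim we have $q\le1$ throughout. A noiseless step changes $b^2$ by $\lambda(qr^2-2r(r+h))\le\lambda h^2$. The total effect of the noise is $O(\lambda h^4)$.

We prove the first claim by induction on $j$. It gives $a\ge\sqrt h/(2A)$ at earlier times. Call a time $i<j$ *regular* if $q_i\le1/2$ and $b_i\ge0$. At such a time, the step bound in (18) gives
$$b_{i+1}\ge\lambda(ha_i-\sigma_i)\ge\lambda ha_{i+1}/2>0.$$
If $i-1$ and $i$ are both regular, then $\Delta_i\le\lambda ha_i\le2b_i$, so (3) is nonnegative at time $i$. Thus $\Psi=v-b_+^3/(3h)$ does not decrease at that step, apart from noise. The total effect of the noise on $\Psi$ is at most $C\lambda h^{-1}\sum_i(i+2)^2\sigma_i\le C\lambda h^3$.

If $q_i\le1/2$ for all $i<j$, then all these times are regular. Since $\Psi_0=0$ and $\Psi_1\ge-C\lambda h^3$, the claim follows.

Otherwise let $i<j$ be the last time with $q_i>1/2$. Then $a_i>(2\lambda)^{-1/2}>2\bar u$. This gives $v_i\ge1/3$ and $|b_i|\le\sqrt{2\lambda}(h+|r_i|)\le4\sqrt h$.

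After time $i$, as long as $b<0$, we have $\Delta>0$, and a noiseless step changes $v$ by $b\Delta/a$. Over this stretch both $|b|$ and $\sum\Delta$ are $O(\sqrt h)$, so $v$ falls by only $O(A\sqrt h)$. Hence $\Psi\ge1/5$ through one step past the next regular time, or through time $j$ if that comes first. All later times before $j$ are regular, and the claim follows. ∎

**Lemma D.2.** *Let $t$ be good, and let $z_0\in\mathcal S$ satisfy $F(z_0)+|\theta_t-z_0|^3/Q\le2\Phi$.*

*(a) $\frac12A^{-3/4}U\le u_t\le CAU$.*

*(b) If $k>A^3$, then $t+1\ge cA^{-2}R^2/\Phi$.*

*(c) At $z_0$, rare tasks have $a_s\ge\frac14A^{-3/4}U$, and frequent tasks have $a_s^2+b_s^2\ge h$.*

*Proof.* By (8), $|\theta_t-z_0|=o(\sqrt h)$. The upper bound in (a) is Lemma B.1(a).

If $k\le A^3$, then $\bar u=o(1)$, so every task is rare. Equation (2) and Lemma D.1 give $u_t\ge\sqrt h/2\ge\frac12A^{-3/4}U$.

Now let $k>A^3$. Apply (2), and Cauchy–Schwarz over the frequent tasks, to get
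$$\sum_{s\text{ rare}}(v_s+\lambda_sh)\le(1+\sqrt{CAm})AR\le CA^{3/2}mU.$$
The summands are nonnegative by Lemma D.1. Let $\mathcal I$ be the set given by Lemma B.1(b) at $z_0$. By Markov's inequality and (6), some $s\in\mathcal I$ satisfies both
$$v_s+\lambda_sh\le CA^{3/2}\frac{mU}k=CA^{3/2}\frac{h^2}{U^3},\qquad|b_s-b_s(z_0)|=o\big(\sqrt{h/k}\big)=o(h/U).$$
Since $m/k\le A^{-3}$, we have $v_s\le CA^{-3/2}U$. Lemma D.1 gives $a_s(z_0)>0$ and $b_s(z_0)\le CA^{1/2}h/U$. The product of these two numbers is at least $h/2$, so $a_s(z_0)\ge cA^{-1/2}U$. Therefore
$$u_t\ge cA^{-1/2}U-CA^{-3/2}U-o(\sqrt h),$$
which proves (a) for large $A$.

The same task has $a_s(z_0)\le CAU$, and hence $b_s\ge ch/(AU)$. The second claim of Lemma D.1 gives $t+1\ge cA^{-2}k^\alpha/U^2$, which is (b).

For rare tasks, (c) follows from (a) and $v_s\ge-h$. A frequent task has $\lambda_s\ge1/(8A^2R^2)$. So $r_s(z_0)^2\le32A^2R^2\Phi=o(h^2)$ by (8), and $a_s^2+b_s^2\ge2a_sb_s\ge h$ at $z_0$. ∎

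### D.2 Finding a Better Stable Point

**Lemma D.3.** *Put $D=\varepsilon AR$. Let $t$ be good, with $W(\theta_t)>\Phi/2$. Then the hypotheses of Lemma C.2 hold at $t_0=t$, for some $z$ and $\rho$ with $\rho^2\ge Q\Phi/(64D)$.*

*Proof.* Define $\rho_*^2=Q\Phi/(16D)$ and $\tau=\rho_*/(2D)$. Then $\tau=o(1)$ by (8), and $\rho_*^3/Q=\tau\Phi/8$. Choose $z_0\in\mathcal S$ attaining the infimum (7) up to an error $\rho_*^3/(16Q)$.

If $|\theta_t-z_0|\ge\rho_*/2$, take $z=z_0$ and $\rho=|\theta_t-z_0|$. Then $F(z)+\rho^3/(2Q)\le W(\theta_t)$.

Otherwise $F(z_0)\ge\Phi/4$, and we improve $z_0$. All coordinates below are evaluated at $z_0$. Put $K=\kappa k$ and
$$\mathcal J=\{s\le K\}\cup\{s:|r_s|>2h\}.$$
The tasks outside $\mathcal J$ carry loss at most $C\kappa^{1-\alpha}\Phi\le\Phi/8$. For each $s\in\mathcal J$, multiply $r_s$ by $1-\tau$. We do this by moving $b_s$ if $|a_s|\ge|b_s|$, and by moving $v_s$ otherwise. The resulting displacement $d$ lowers the loss by at least $\tau\Phi/8=\rho_*^3/Q$.

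Its components have size $\tau|r_s|/\max(|a_s|,|b_s|)$. When $|r_s|>2h$, this is at most $2\tau|b_s|$. Use Lemma D.2(c) for $s\le K$, and Lemma D.1 with $|\theta_t-z_0|^2\le h$ for $s>K$. We get
$$\frac{|d|^2}{\tau^2}\le C\Phi\Big(\frac{A^2R^2}h+\frac{A^{3/2}K^\alpha}{U^2}\Big)+Ch+Ch^2(t+1)K^{1-\alpha}\le C\big(\kappa^\alpha A^{3/2}+\kappa^{1-\alpha}A^2\big)R^2.$$
By the choice of $\kappa$ and then $A$, this is at most $D^2/4$.

By (4) and Lemma D.2(c), $\|J(d)\|^2\le C\tau^2A^2\Phi/h=o(\tau^2)$. So $S(z_0+d)\le2+o(\tau)$. Lemma B.2 gives a stable point $z$ with the same loss as $z_0+d$, at distance $o(\tau R)$ from it. Thus $|z-z_0|\le\tau D=\rho_*/2$. With $\rho=\rho_*$, we have $|\theta_t-z|\le\rho$ and $F(z)+\rho^3/(2Q)\le W(\theta_t)$.

In both cases $z$ is within $o(\sqrt h)$ of $z_0$ and $\theta_t$. Hence $|z|\le P$, and $\mu(z)\ge\sqrt h/A$ by Lemma D.2(c). Also $D\le P$.

It remains to check the noise condition. We have $\sum_{j\ge t}\sigma_j\le Ch^4(t+1)^{-3}$. This is below $\Phi$, directly if $k\le A^3$ and by Lemma D.2(b) otherwise. ∎

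### D.3 Proof of Theorem 3.1

**Step I: running through the levels.** Time 0 is good at level $k=1$, since $S(\theta_0)=h$ and $F(\theta_0)=\Phi$. At a good time with $W\le\Phi/2$, we pass to the next level. If that level is admissible, the time is still good there. At a good time with $W>\Phi/2$, we apply Lemmas D.3 and C.2, and call the resulting stretch of steps an *epoch*.

Each epoch lowers $W$ by at least $\rho^3/(4Q)$. So the epochs of one level satisfy $\sum\rho^3\le4Q\Phi$. Since each has $\rho^2\ge Q\Phi/(64D)$, there are finitely many, and
$$\sum\rho\le CD,\qquad\sum Q/\rho\le CD^2/\Phi.\tag{19}$$
Both $R$ and $R^2/\Phi$ grow geometrically with the level. Summing (19) over the levels so far gives, up to the end of the current epoch,
$$|\theta_j|\le\sqrt h+C\varepsilon AR\le AR,\qquad j\le C\varepsilon^2A^2R^2/\Phi\le A^2R^2/\Phi.$$
This fixes $\varepsilon$, and uses that $C$ is independent of $A$.

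During an epoch the iterates stay within $C\rho=o(\sqrt h)$ of a stable point of loss at most $\Phi$. With Lemma D.2(a), this gives the other conditions in (18). So every epoch ends at a good time, and the process runs through all admissible levels. The same closeness gives
$$\lambda_{\max}(H(\theta_j))\le2+C\rho\le2+\sqrt h,\qquad F(\theta_j)\le C\rho^2.\tag{20}$$

**Step II: converting levels to time.** From now on constants may depend on $A$. For $n\ge c$,
$$R^2/\Phi\asymp t_*\,n^{2\alpha^2/(1+2\alpha)}.$$
If $\alpha<5$, Lemma D.2(b) shows that the last admissible level begins after time $c\,t_*^{1+2(\alpha-1)/15}$. For small $h$ this is beyond $\mathcal T$. If $\alpha\ge5$, it shows that the starting times of the levels tend to infinity.

Thus every $t\in\mathcal T$ lies in an epoch of an admissible level. That level has $n\ge c$, because $t_*\le t\le A^2R^2/\Phi$. By Lemma D.2(b), $t\asymp R^2/\Phi$. Solving for $n$ gives
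$$\Phi\asymp h^{2-\chi_0}t^{-\chi},\qquad U\asymp\sqrt h\,t^{1/(4\alpha)}.$$
Lemma D.2(a) now gives the claim about $u_t$, since $u$ moves by $o(\sqrt h)$ within an epoch.

**Step III: the loss.** By Lemma C.2 and (19), the loss summed over one level is at most $C(R^2+R)$. Summing over levels, and using $R\ge c$ at the current one, gives
$$\sum_{j<t}F(\theta_j)\le CR^2\le Ct\Phi.$$
Conversely, every $j\le t$ has $|\theta_j|\le AR$ and $S(\theta_j)\le3$. Apply Lemma B.1(b) with a large constant multiple of $k$ in place of $k$. It gives $F(\theta_j)\ge c\Phi$. Dividing by $\zeta h^2$ proves both loss bounds.

**Step IV: the edge of stability.** Let $\alpha\ge5$. Then $\rho^3\le2Q\Phi\to0$ as $k\to\infty$. By (20), $F(\theta_t)\to0$ and $\limsup\lambda_{\max}\le2$. The step lengths also tend to zero.

Suppose the limit superior were below 2. Then eventually
$$F(\theta_{t+1})\le F(\theta_t)-c'|\nabla F(\theta_t)|^2+C\sigma_t$$
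for some $c'>0$. Eventually we also have $|\nabla F|^2\ge hr_1^2$, so $\sum_tr_1(t)^2<\infty$. The coordinates $a_1$ and $b_1$ are bounded by (4), so (3) shows that $v_1$ is bounded. Then $u=a_1-v_1$ is bounded, which contradicts Step II. ∎

## E Proof of Proposition 4.1

The diagonal entries of $H$ are $\lambda_sa_s^2$, $\lambda_sb_s^2$ and $\sum_s\lambda_sb_s^2$. So (4) gives $S(\theta_t)\le S_0$ for some $S_0$. Constants below may depend on $h$ and on the sequence.

(a) Suppose $F(\theta_t)=o(t^{-\chi})$. Sufficient decrease and Cauchy–Schwarz give
$$\sum_{t\le j<2t}|\theta_{j+1}-\theta_j|\le C\sqrt{tF(\theta_t)}.$$
Since $1-\chi=(1+\alpha)/(2\alpha^2)>0$, summing over dyadic blocks yields $|\theta_t|=o(t^{(1+\alpha)/(4\alpha^2)})$. But Lemma B.1(b) with $k=t^{\chi/(\alpha-1)}$ gives
$$|\theta_t|\ge ck^{(1+\alpha)/(2+4\alpha)}=ct^{(1+\alpha)/(4\alpha^2)}$$
for large $t$. This is a contradiction.

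(b) With $v=0$ we have $u_t^2\le S_0$. If $\lambda_sS_0\le1$, the update of $b_s$ gives $|b_s(t+1)|\le|b_s(t)|+C\lambda_s$. Hence $|u_tb_s(t)|\le h/2$ for all $s\ge Ct^{1/\alpha}$. These tasks contribute at least $ct^{-\chi_0}$ to the loss. ∎
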